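# Certified Multicast Topology Inference with an Asymptotically Optimal Number of Probes

Claude

*Autonomous unpublished manuscript*

Abstract—**Duffield, Horowitz, Lo Presti and Towsley proved that a multicast topology can be inferred consistently from end-to-end loss, and approximated the number of probes required. We determine this number, including its leading constant, in their model of independent link losses. We require that a classifier report a false link with probability at most $\delta$ on every loss tree, and misclassify the tree at hand with probability at most $\eta$, where $\delta\le\eta$. For trees with an internal link, the answer is governed by divergences between laws of three binary variables. For $m$ receivers and branching ratio at most $d$, one classifier attains the optimum within a factor $1+o(1)$ whenever $\log(1/\eta)\gg d(d+\log m)$, uniformly over topologies and loss rates. It needs no information about the loss rates and runs in polynomial time for fixed $d$. On each fixed binary tree, a sequential version has asymptotically the least possible expected duration as $\delta\to0$.**

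Keywords: End-to-End Measurement, Error Exponents, Multicast, Sequential Inference, Topology Discovery.

## I. Introduction

### A. Motivation.

Receivers behind a common link of a multicast tree tend to lose the same packets. Duffield, Horowitz, Lo Presti and Towsley [10], building on [6] and [15], turned this observation into consistent classifiers of the logical topology. For general trees their grouping classifiers need a threshold $\varepsilon$ below the smallest internal loss rate $\bar\alpha^f$. Their Bayesian classifier needs no threshold, but searches all topologies.

Consistency does not say how long to measure. For small loss rates, a Gaussian approximation in [10, eq. (29)] suggests that grouping reaches error probability $\delta$ after about

$$\frac{2\bar\alpha^f\log(1/\delta)}{(\bar\alpha^f-\varepsilon)^2} \tag{1}$$

probes. This is neither a proved upper bound nor a lower bound for other methods. We ask for the least number of probes that suffices on each individual loss tree, and for an efficient classifier that attains it.

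### B. Contribution.

Links of arbitrarily small loss cannot all be detected with finitely many probes. A classifier can, however, avoid reporting links that do not exist. We call it *$\delta$-sound* if it reports one with probability at most $\delta$ on every loss tree. All our results assume independent losses across links and probes. Statements about the optimal number of probes concern trees with at least one internal link.

*(i) Certification by triplets.* A proposed topology can be certified by tests that each involve only three sets of receivers (Theorem 1). These tests lose no information: they give exactly the divergence from a loss tree to the loss trees that lack one of its links (Theorem 2).

*(ii) The optimal number of probes.* We construct a $\delta$-sound classifier that runs in polynomial time for a fixed bound $d$ on the branching ratio (Theorem 3). Our main result, Theorem 4, compares it with the best $\delta$-sound classifier designed for the particular tree. For misclassification probability $\eta\ge\delta$, the ratio of their probe counts tends to one when $\log(1/\eta)\gg d(d+\log m)$. The relative error terms depend on neither the loss rates nor the depth.

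*(iii) Sequential inference.* A version whose only parameter is $\delta$ is strongly consistent for all branching ratios and takes polynomial time per probe. On each fixed binary tree, its expected duration is asymptotically optimal as $\delta\to0$ among stopping rules that err with probability at most $\delta$ on all binary trees (Theorem 5).

*(iv) Small loss rates.* When all loss rates tend to zero proportionally, the optimal coefficient of $\log(1/\delta)$ is asymptotic to $1/\bar\alpha^f$ for a fixed sample with $\eta=\delta$. For sequential inference it is asymptotic to $1/(\bar\alpha^f\log(1/\bar\alpha^f))$ (Theorem 6). The first is at most half the coefficient in (1), and the second is smaller by an unbounded factor.

Section II gives the model, Section III the deterministic results, Section IV the classifier, and Section V its optimality. We conclude in Section VI. Proofs are in Section VII.

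### C. Other Related Work.

Ni and Tatikonda [14] give neighbor-joining classifiers with optimal tolerance to errors in estimated distances, and exponential bounds on those errors. Bhamidi, Rajagopal and Roch [4] treat delay measurements. They also report an unpublished bound of Liang et al. for losses, of order $\bar\alpha^{-2}\log m$ when loss rates are at least $\bar\alpha$. Bowden and Veitch [5] extend identifiability to spatially dependent losses. In phylogenetics, [8] and [11] recover sufficiently long edges while avoiding false ones, and our notion of soundness follows theirs. These works do not determine the optimal leading constant. Tan et al. [17] find the exact error exponent of maximum likelihood for Markov trees in which every node is observed.

Several ingredients are borrowed. The pooling of receivers, the shared-loss equation and the plan of grouping followed by pruning come from [6], [10], [15]. The exponential-family form of the likelihood appears in [9]. Testing a tree through its interior branches is established practice in phylogenetics [2], [16]. We also use sample splitting, intersection–union testing [3], and the divergence arguments of Hoeffding [13] and Chernoff [7]. The new steps are the exact reduction to triplets and a grouping rule that preserves the optimal exponent.

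## II. Loss Trees and Sound Classifiers

### A. Tree Model.

A topology $\mathcal T$ has a root $0$ with the single child $1$, and a set $R$ of $m\ge3$ leaves, the receivers. Every other node has at least two children. The *branching ratio* is the largest number of children. Node $k\ne0$ has parent $f(k)$, and link $k$ joins the two. Let $W$ be the set of nodes other than $0$, $1$ and the leaves. Links $k\in W$ are *internal*, and the *star* is the topology with $W=\emptyset$.

The *group* $R(k)$ is the set of receivers at or below $k$. We identify a topology with its collection of groups, and a link with its group. A *sibling set of $v$* is a nonempty union of groups of children of $v$. A *split of $k$* is a partition of $R(k)$ into two sibling sets of $k$. A *triplet at $k\in W$* is a triple $t=(S_1,S_2,S_3)$ in which $(S_1,S_2)$ is a split of $k$ and $S_3$ is the group of a sibling of $k$.

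### B. Loss Model.

Each link $k$ passes each probe independently with probability $\alpha_k=1-\bar\alpha_k$. As in [10], all loss trees are canonical: $0<\alpha_k<1$. Let $X_k$ indicate that the probe reaches $k$. Only $(X_i)_{i\in R}$ is observed. We write $P$ or $Q$ both for a loss tree and for the law of its observations.

For $S\subseteq R$ put $Y_S=\max_{i\in S}X_i$, with $Y_\emptyset=0$. For a triple $t$ of disjoint nonempty sets, $P_t$ is the law of $(Y_{S_1},Y_{S_2},Y_{S_3})$. We write $D$ for Kullback–Leibler divergence and $H$ for entropy. Logarithms are natural.

### C. Sound Classifiers.

A group is *false* if it is not a group of the true topology. A possibly randomized classifier is *$\delta$-sound* if, on every loss tree with receivers $R$, its output contains a false group with probability at most $\delta$.

Let $N^*(P;\delta,\eta)$ be the least number of probes with which some $\delta$-sound classifier returns the topology of $P$ with probability at least $1-\eta$. That classifier may be tailored to $P$. Throughout,

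$$0<\delta\le\eta\le e^{-1},\qquad a=\log(1/\delta),\qquad b=\log(1/\eta).$$

## III. Deterministic Certification of Loss Trees by Triplets

### A. The Triplet Statistic.

For $x\in\{0,1\}^3$ put $z_i=1-x_i$ and $y=x_1\vee x_2$. Given a law $\nu$ on $\{0,1\}^3$, let $\kappa$ be the law of $(y,x_3)$, and let $\pi$ be the law of $(x_1,x_2)$ given $y=1$. Let $\nu^\flat$ be the law with the same $\kappa$ and $\pi$ under which $(x_1,x_2)$ and $x_3$ are independent given $y$.

The strictly positive laws with $q=q^\flat$ form the exponential family

$$\mathcal E:\quad q(x)\propto\exp(\theta_1z_1+\theta_2z_2+\theta_3z_3+\theta_{12}z_1z_2+\theta_{123}z_1z_2z_3),$$

in which

$$e^{\theta_{12}}=\frac{q_{001}q_{111}}{q_{101}q_{011}}=\frac{\kappa_{01}\pi_{11}}{\kappa_{11}\pi_{10}\pi_{01}}. \tag{2}$$

If $t$ is a triplet of $P$ at $k$, then $P_t\in\mathcal E$, and (2) gives

$$e^{\theta_{12}(P_t)}=1+\frac{\bar\alpha_k}{\alpha_k\,P[Y_{R(k)}=0\mid X_k=1]}>1. \tag{3}$$

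We therefore measure the evidence for a link by

$$G(\nu)=\inf_{q\in\mathcal N}D(\nu^\flat\|q),\qquad \mathcal N=\{q\in\mathcal E:\theta_{12}\le0\}.$$

This has a closed form. Call $\nu$ *resolved* if $\nu(y=1)>0$ and $\kappa_{01}\pi_{11}>\kappa_{11}\pi_{10}\pi_{01}$. For such $\nu$ put $g_i=\nu(x_i=1)$ and $g=1-\nu_{000}$. Let $A^*$ be the larger root of the quadratic equivalent to the shared-loss equation

$$1-g/A=\prod_{i=1}^3(1-g_i/A). \tag{4}$$

Define $\nu^*_{000}=1-g$ and $\nu^*_x=A^*\prod_i(g_i/A^*)^{x_i}(1-g_i/A^*)^{z_i}$ for $x\ne000$.

*Proposition 1:*

(i) $G$ is continuous, and $G(\nu)\le D(\nu\|q)$ for every $q$ in the closure of $\mathcal N$.

(ii) $G(\nu)=H(\nu^*)-H(\nu^\flat)$ if $\nu$ is resolved, and $G(\nu)=0$ otherwise.

(iii) If $\nu\in\mathcal E\setminus\mathcal N$, then $\nu^*\in\mathcal N$ and $G(\nu)=D(\nu\|\nu^*)>0$. Each of $\theta_1,\theta_2,\theta_{123}$ is larger for $\nu^*$ than for $\nu$.

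(iv) Obtain $\nu'$ from $\nu$ by resetting $x_3$ to $0$ with probability $\lambda_y$, where $0\le\lambda_1\le\lambda_0\le1$. Then $G(\nu')\le G(\nu)$.

### B. Certification of a Topology.

A triplet of an incorrect topology may cut across the true tree, so that its law lies outside $\mathcal E$. Nevertheless $G$ yields a valid test.

*Theorem 1:* Let $Q$ be a loss tree, and let $\tau$ be a topology with a group that is not a group of $Q$. Then $\tau$ has a triplet $t$ such that

$$G(\nu)\le D(\nu\|Q_t)\quad\text{for every law }\nu\text{ on }\{0,1\}^3.$$

### C. Distance to the Nearest Rival.

A *rival* of $P$ is a loss tree that lacks some group of $P$. For two laws on a finite set define

$$J(P,Q)=\min_\nu\max\left\{\frac{D(\nu\|Q)}a,\frac{D(\nu\|P)}b\right\}.$$

When $a=b$, the quantity $bJ(P,Q)$ is the Chernoff information. With $t$ ranging over the triplets of $P$, put

$$J_t=\min_\nu\max\left\{\frac{G(\nu)}a,\frac{D(\nu\|P_t)}b\right\},\qquad J(P)=\min_tJ_t,\qquad I(P)=\min_tG(P_t). \tag{5}$$

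*Theorem 2:* For every loss tree $P$ with an internal link,

$$\inf_{Q\text{ rival}}J(P,Q)=J(P),\qquad \inf_{Q\text{ rival}}D(P\|Q)=I(P).$$

Moreover $I(P)>0$ and $0<bJ(P)\le\log8$.

For a binary tree, the second identity replaces a minimization over all other topologies and their loss rates by the smallest of $m-2$ explicit numbers.

## IV. Inference of the Topology from Measured Losses

Fix integers $d\ge2$ and $K\ge2$. Given $n\ge K$ probes, form $K$ disjoint blocks of $h=\lfloor n/K\rfloor$ probes. Set

$$M=(2^{d+1}m)^{d+1},\quad \Lambda=\log(4MK^8),\quad \tilde n=(1-1/K)^2Kh,\quad \rho=\frac{a+K\Lambda}{\tilde n}.$$

### A. Grouping by Upper Confidence Bounds.

The number of probes of a block that reach a node cannot increase down the tree. We group receivers using an upper confidence bound on this unobserved number.

Let $S_1,S_2$ be disjoint. For $w\in\{01,10,11\}$, let $c_w$ count the probes of the block with $(Y_{S_1},Y_{S_2})=w$, and let $c_+=\sum_wc_w$. For integers $c_+\le j\le h$ define a law $\nu^{(j)}$ by

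$$h\nu^{(j)}_{w1}=c_w,\qquad h\nu^{(j)}_{001}=j-c_+,\qquad h\nu^{(j)}_{000}=h-j,$$

with no mass elsewhere. If exactly $j$ probes reach a common ancestor $v$ of $S_1\cup S_2$, this is the empirical law of $(Y_{S_1},Y_{S_2},X_v)$. Put

$$\widehat h(S_1,S_2)=\max\{j:G(\nu^{(j)})\le\rho\}.$$

By Proposition 1(ii) and (iv), $G(\nu^{(j)})$ vanishes at $j=c_+$ and is nondecreasing in $j$.

The *score* of a family of disjoint sets is the largest value of $\widehat h(S_1,S_2)$ obtained by dividing the family into two nonempty subfamilies with unions $S_1,S_2$.

### B. Certified Loss Tree Classification Algorithm CLT.

For each block, perform steps 1–3.

1. *Group.* Start with the partition of $R$ into singletons. Using this block, find a family of between $2$ and $d$ parts with least score, and merge it. Repeat until one part remains. The sets that appear form a topology $\widetilde{\mathcal T}$.
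2. *Prune.* At each internal link of $\widetilde{\mathcal T}$ choose one triplet, and evaluate $G$ at its empirical law in this block. Contract all links whose value is at most $\rho$. The result is the block's *candidate*.
3. *Certify.* Accept the candidate if its branching ratio is at most $d$ and each of its triplets has $G(\widehat\nu)>\rho$. Here $\widehat\nu$ is the empirical law in the other $K-1$ blocks together.

Output an accepted candidate with the most links, or the star if none is accepted. Ties are broken by fixed rules.

Each merge inspects $m^{O(d)}$ pairs $(S_1,S_2)$. By Proposition 1(ii), CLT takes $Kn\,m^{O(d)}$ arithmetic operations, square roots and logarithms.

*Theorem 3:*

(i) CLT is $\delta$-sound, whatever the branching ratio of the true tree.

(ii) Let $P$ have branching ratio at most $d$, and put $r=(b+K\Lambda)/\tilde n$. Suppose that for every triplet $t$ of $P$ and every $\nu$,

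$$D(\nu\|P_t)\le r\quad\Longrightarrow\quad G(\nu)>\rho. \tag{6}$$

Then CLT misclassifies $P$ with probability at most $\eta$. Condition (6) holds if $\tilde nJ(P)>1+K\Lambda/b$.

## V. Misclassification and Experiment Duration

### A. The Optimal Number of Probes.

*Theorem 4:* There is an absolute constant $C$ such that the following holds. Let $0<\delta\le\eta\le e^{-1}$, and let $P$ be a loss tree with an internal link and branching ratio at most $d$. Put $L=d(d+\log m)+\log b$.

(i) The optimal number of probes satisfies

$$N^*(P;\delta,\eta)\ge\frac{1-Cb^{-1/4}}{J(P)}.$$

(ii) With $K=1+\lceil\sqrt{b/L}\,\rceil$, CLT is $\delta$-sound and misclassifies $P$ with probability at most $\eta$ whenever

$$n\ge\frac{1+C\sqrt{L/b}+CL/b}{J(P)}.$$

Hence both $N^*$ and the number of probes needed by CLT equal $(1+o(1))/J(P)$ as $L/b\to0$, uniformly over such trees and over $\delta\le\eta$.

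### B. Sequential Classification.

The classifier SCLT runs CLT after each probe $n\ge2$, with parameters

$$\delta_n=\frac{\delta}{n(n+1)},\qquad K_n=\lceil\sqrt n\,\rceil,\qquad d_n=\min\Big\{m,\max\Big\{2,\Big\lfloor\frac{\log n}{\log m}\Big\rfloor\Big\}\Big\}.$$

Each run takes time polynomial in $m$ and $n$. Let $\sigma$ be the first time that the output is the true topology.

*Theorem 5:*

(i) On every loss tree, with probability at least $1-\delta$ no output of SCLT contains a false group. Almost surely, all but finitely many outputs are the true topology.

(ii) Fix $P$ with an internal link. As $\delta\to0$,

$$\mathsf E\sigma=(1+o(1))\frac{\log(1/\delta)}{I(P)}. \tag{7}$$

The right side is a lower bound on $\mathsf E\sigma$ for every procedure with the first property in (i).

(iii) Stop SCLT at its first binary output. This rule errs with probability at most $\delta$ on every binary loss tree. For fixed binary $P$, its expected duration is given by the right side of (7). That expression is a lower bound for every stopping rule with the same error guarantee.

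### C. Small Loss Rates.

*Theorem 6:* Fix a topology with an internal link, constants $c_k>0$, and the ratio $a/b$. Let $\bar\alpha_k=\lambda c_k$ and $\bar\alpha^f=\min_{k\in W}\bar\alpha_k$. As $\lambda\to0$,

$$bJ(P)\sim\bar\alpha^f,\qquad I(P)\sim\bar\alpha^f\log(1/\bar\alpha^f).$$

In this regime soundness costs nothing to first order. Indeed, if $Q$ is obtained by contracting the internal link $k$, then $P\ge\alpha_kQ$ pointwise. Any classifier that is correct on $Q$ with probability at least $1/2$ therefore misclassifies $P$ with probability at least $\alpha_k^n/2$.

## VI. Summary and Conclusions

Under independent losses, the difficulty of certifying a multicast topology is determined exactly by its triplets. For bounded branching ratio and sufficiently high confidence, a polynomial-time classifier with no knowledge of the loss rates matches the best sound classifier tailored to the tree, to first order.

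The fixed-sample result assumes $\delta\le\eta$, and it identifies the leading constant only when $\log(1/\eta)\gg d(d+\log m)$. We do not claim that the lower-order terms, or the dependence of the running time on $d$, are optimal.

## VII. Proofs of the Theorems

Besides the chain rule, joint convexity and data processing for $D$, we use two published inequalities. Harris's inequality [12] says that increasing functions of independent binary variables have nonnegative covariance. Agrawal [1, Theorem I.3] proves that the empirical law $\widehat\nu$ of $s$ independent samples from a law $p$ on at most eight points satisfies $\mathsf E\,e^{usD(\widehat\nu\|p)}\le(1-u)^{-7}$ for $0\le u<1$. Markov's inequality then gives

$$\mathsf P[D(\widehat\nu\|p)>x]\le K^7e^{-(1-1/K)sx}. \tag{8}$$

**Proof of Proposition 1:** (i) The laws $\nu$ and $\nu^\flat$ agree on $(x_1,x_2)$ and on $(y,x_3)$. For $q\in\mathcal E$, the function $\log(\nu^\flat/q)$ is, on the support of $\nu^\flat$, a sum of functions of these two pairs. Hence

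$$D(\nu\|q)=D(\nu\|\nu^\flat)+D(\nu^\flat\|q). \tag{9}$$

This proves the inequality for $q\in\mathcal N$, and it passes to limits in $q$.

Next, $G(\nu)=-H(\nu^\flat)+\inf_{q\in\mathcal N}\mathsf E_\nu(-\log q)$. The first term is continuous, and the infimum is upper semicontinuous. The infimum is also lower semicontinuous, because $-\log q\ge0$ and every $\nu'$ near enough to $\nu$ satisfies $\nu'\ge(1-\epsilon)\nu$.

(iii) For $\nu\in\mathcal E$ put $g_{12}=\nu(y=1)$ and

$$B'=\frac{g_1g_2}{\nu(x_1=x_2=1)}=g_{12}\Big(1+\frac{\pi_{10}\pi_{01}}{\pi_{11}}\Big),\qquad B=\frac{g_{12}g_3}{\kappa_{11}}=g_{12}\Big(1+\frac{\kappa_{01}}{\kappa_{11}}\Big).$$

By (2), $\theta_{12}>0$ if and only if $B'<B$. Taking ratios of probabilities gives

$$e^{\theta_i}=\frac{B'}{g_i}-1\quad(i=1,2),\qquad e^{\theta_{123}}=\frac{\kappa_{00}\kappa_{11}}{\kappa_{01}\kappa_{10}}=\frac{1-g}{B-g}. \tag{10}$$

Suppose $B'<B$, and let $F(A)$ be the left side of (4) minus the right side. Then $A^3F(A)$ is a quadratic with positive leading coefficient $g_1+g_2+g_3-g$, and $F(g)<0$. So $A^*>g$. Expansion shows that

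$$F(A)=\frac{g_{12}g_3}{A}\Big(\frac1B-\frac1A\Big)+\Big(1-\frac{g_3}A\Big)\frac{g_1g_2}A\Big(\frac1{B'}-\frac1A\Big).$$

Thus $F(A^*)=0$ forces $B'<A^*<B$.

The law $\nu^*$ lies in $\mathcal E$, has $\theta_{12}=0$, and has the same $g_1,g_2,g_3,g$ as $\nu$. Its values of $B$ and $B'$ both equal $A^*$. Now (10) gives the stated comparisons of parameters.

Also $\mathsf E_\nu z_1z_2-\mathsf E_{\nu^*}z_1z_2=g_1g_2(1/B'-1/A^*)>0$, while the other four statistics of $\mathcal E$ have equal means under $\nu$ and $\nu^*$. For $q\in\mathcal N$ it follows that

$$D(\nu\|q)-D(\nu\|\nu^*)=D(\nu^*\|q)-\theta_{12}(q)\,(\mathsf E_\nu z_1z_2-\mathsf E_{\nu^*}z_1z_2)\ge0.$$

Hence $G(\nu)=D(\nu\|\nu^*)=H(\nu^*)-H(\nu)>0$.

(ii) For positive resolved $\nu$, apply (iii) to $\nu^\flat$. The resolved laws form a relatively open set on which $g_1+g_2+g_3>g$, so the formula extends to all of them by continuity.

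If $\nu$ is not resolved, we show that $\nu^\flat$ is in the closure of $\mathcal N$, so that $G(\nu)=0$. When $\kappa_{01}\pi_{11}>0$, only $\kappa_{00}$ and $\kappa_{10}$ can vanish, and adding mass to them does not affect (2). Otherwise one of $\kappa_{01},\pi_{11}$ vanishes; we take $\pi_{11}=0$ if $\pi$ is undefined. Make all other coordinates positive, and then give that coordinate a sufficiently small positive value.

(iv) The operation changes $\kappa$ and preserves $\pi$, and it commutes with $\flat$. For $\lambda_0<1$ it maps $\mathcal N$ into itself, by (2). Apply data processing, and use continuity for $\lambda_0=1$. ∎

**Proof of Theorem 1:** *Step 1: choice of the triplet.* Let $S$ be a group of $\tau$ that $Q$ lacks. The topology of $Q$ has a binary refinement $\mathcal T'$ that also lacks $S$. Indeed, if $S$ is a sibling set of some node of $Q$, begin by joining a child inside $S$ to a child outside it. Otherwise any binary refinement will do.

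Let $U$ be a smallest set that contains $S$, is a group of $\mathcal T'$, and is the union of the groups of two or more siblings of $\tau$. Such sets exist, since $R$ is one. As $U\ne S$, the set $S$ lies within the group of one of those siblings.

Let $\mathcal T'$ divide $U$ into $U_1$ and $U_2$. If each sibling's group lay within $U_1$ or $U_2$, then the $U_i$ containing $S$ would contradict minimality. (If that $U_i$ is a single group of $\tau$, view it as the union of its children's groups.) So the group of some sibling meets both sets.

Take a lowest node $k$ of $\tau$, at or below that sibling, whose group meets both $U_1$ and $U_2$. Then $k$ is internal, and the sets $S_i=R(k)\cap U_i$ form a split of $k$. Moreover $k$ has a sibling whose group $S_3$ lies in $U$. Put $t=(S_1,S_2,S_3)$ and $q=Q_t$.

*Step 2: the law of the triplet.* In $Q$, the sets $U_1,U_2$ are disjoint sibling sets of one node $v$. Let $\mu$ be the law of the triplet given $X_v=1$. It is strictly positive and is proportional to $q$ off $000$. Given $X_v=1$, the outcomes in $U_1$ and $U_2$ are independent. So $x_1,x_2$ are independent under $\mu$, and

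$$\mu(x_3=0\mid x_1,x_2)=\phi_1(x_1)\phi_2(x_2),\qquad \phi_i(x)=Q[Y_{S_3\cap U_i}=0\mid Y_{S_i}=x,\ X_v=1].$$

Harris's inequality gives $\phi_i(1)\le\phi_i(0)$.

For $j=0,1$ let $\pi^j$ be the law of $(x_1,x_2)$ under $q$ given $y=1$ and $x_3=j$. Put $\omega(\pi)=\pi_{10}\pi_{01}/\pi_{11}$ and $c=\mu_{001}/\mu(y=1,x_3=1)$. We claim that $\omega(\pi^j)\ge c$ for both $j$.

The difference $\mu_{101}\mu_{011}-\mu_{001}\mu_{111}$ is a positive multiple of $(\phi_1(0)-\phi_1(1))(\phi_2(0)-\phi_2(1))\ge0$. This gives the claim for $j=1$. Next, $\mu_{100}\mu_{010}=\mu_{000}\mu_{110}$, so $\omega(\pi^0)=\mu_{000}/\mu(y=1,x_3=0)$. This is at least $c$ because $\mu(x_3=0\mid y=0)\ge\mu(x_3=0\mid y=1)$.

On the simplex, $\omega(\pi)\ge c$ is equivalent to $(\pi_{10}+c)(\pi_{01}+c)\ge c+c^2$, which defines a convex set. So every mixture of $\pi^0$ and $\pi^1$ satisfies it.

*Step 3: the inequality.* Given $\nu$, let $\bar\pi=\sum_j\nu(x_3=j\mid y=1)\pi^j$, or $\bar\pi=\pi^0$ if $\nu(y=1)=0$. Let $q'\in\mathcal E$ have components $\kappa(q)$ and $\bar\pi$. By (2), $e^{\theta_{12}(q')}=c/\omega(\bar\pi)\le1$, so $q'\in\mathcal N$. The chain rule and joint convexity give

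$$D(\nu\|q)\ge D(\kappa(\nu)\|\kappa(q))+\nu(y=1)\,D(\pi(\nu)\|\bar\pi)=D(\nu^\flat\|q')\ge G(\nu).\qquad∎$$

The proof of Theorem 2 uses two lemmas. The first is a form of the parametrization in [9].

*Lemma 1:* The laws of loss trees with topology $\tau$ are exactly the laws proportional to $\exp\sum_{S\in\tau}\theta_S(1-Y_S)$ in which $\theta_S$ is real for singletons and positive for other groups. For $k\in W$, $e^{\theta_{R(k)}}$ is the expression in (3).

**Proof:** Let $P^k$ be the law of the outcomes in $R(k)$ given $X_{f(k)}=1$. For a leaf, take $e^{\theta_{\{k\}}}=\bar\alpha_k/\alpha_k$. Otherwise let $\Pi$ be the product of the laws $P^j$ over the children $j$ of $k$. Then $P^k$ is $\alpha_k\Pi$ plus mass $\bar\alpha_k$ at the zero outcome. That is,

$$P^k=\alpha_k\,e^{\theta_{R(k)}(1-Y_{R(k)})}\,\Pi,\qquad e^{\theta_{R(k)}}=1+\frac{\bar\alpha_k}{\alpha_k\Pi(0)}.$$

Given $\Pi$, this is a bijection from $\alpha_k\in(0,1)$ to $\theta_{R(k)}\in(0,\infty)$. Induct upward from the leaves. ∎

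For distinct positive laws $p,q$, let $\psi(u)=\log\sum p^{1-u}q^u$ and $\nu_u=p^{1-u}q^ue^{-\psi(u)}$. The function $\psi$ is strictly convex, and

$$D(\nu_u\|\nu_{u'})=\psi(u')-\psi(u)-(u'-u)\psi'(u).$$

So this divergence increases as either index moves away from the other. Also, for every $\nu$,

$$(1-u)D(\nu\|p)+uD(\nu\|q)=D(\nu\|\nu_u)-\psi(u). \tag{11}$$

Hence no $\nu$ has both divergences smaller than those of $\nu_u$, for $0<u<1$. It follows that $J(p,q)$ is attained at the $\nu_u$ for which its two terms are equal.

Fix a triplet $t$ of $P$ and write $p=P_t$. Call $q\in\mathcal N$ *admissible* if each of $\theta_1,\theta_2,\theta_{123}$ is at least as large for $q$ as for $p$.

*Lemma 2:* $J_t>0$, and $J_t=\inf\{J(p,q):q\text{ admissible}\}$.

**Proof:** Positivity follows from compactness, continuity of $G$, and $G(p)>0$. By (9), the minimum defining $J_t$ may be restricted to laws with $\nu=\nu^\flat$, and $J_t=\inf_{q\in\mathcal N}J(p,q)$.

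For $q\in\mathcal N$, let $\beta(q)\ge0$ be the largest amount by which one of the three parameters falls short of its value for $p$. Let $\nu_u$ attain $J(p,q)$. Comparing $\nu=\nu_u$ with $\nu=q$ in (11) gives

$$u\,aJ_t\le uD(\nu_u\|q)\le(1-u)D(q\|p)\le(1-u)\log(1/\min_xp_x).$$

Thus $u\le u_0$ for some $u_0<1$ that does not depend on $q$.

Put $q'=\nu_u$ if $\nu_u\in\mathcal N$, and $q'=\nu_u^*$ otherwise. Then $D(\nu_u\|q')=G(\nu_u)\le D(\nu_u\|q)$, so $J(p,q')\le J(p,q)$. Since $\theta(\nu_u)=(1-u)\theta(p)+u\theta(q)$, Proposition 1(iii) gives $\beta(q')\le u_0\beta(q)$.

By iterating, we make $\beta$ arbitrarily small without increasing $J$. Raising each of the three parameters by $\beta$ then gives an admissible law. This changes log-probabilities by at most $3\beta$, and so increases $J$ by at most $3\beta/a$. ∎

**Proof of Theorem 2:** Let $\mathcal T$ be the topology of $P$, and let $Q$ be a rival. Apply Theorem 1 with $\tau=\mathcal T$, and use data processing on the resulting triplet $t$. This gives $J(P,Q)\ge J_t$ and $D(P\|Q)\ge G(P_t)$.

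Conversely, fix a triplet $t$ at $k$ and an admissible $q$. Lift the curve $\nu_\lambda$ from $p=P_t$ to $q$ by setting

$$Q_\lambda=P\cdot(\nu_\lambda/p)(Y_{S_1},Y_{S_2},Y_{S_3}),\qquad 0\le\lambda\le1.$$

Lifting preserves divergences. The law $Q_\lambda$ has the exponential form of Lemma 1 on the topology $\mathcal T\cup\{S_1,S_2,S_1\cup S_2\cup S_3\}$. Its coefficients are those of $P$, taken as zero for new groups, plus $\lambda(\theta(q)-\theta(p))$ on the five groups $S_1$, $S_2$, $S_3$, $R(k)$ and $S_1\cup S_2\cup S_3$.

By admissibility, only the coefficients of $R(k)$ and $S_3$ can decrease. By (3) and Lemma 1, that of $R(k)$ equals $\theta_{12}(q)\le0$ at $\lambda=1$. Take the first $\lambda$ at which the coefficient of $R(k)$ vanishes, or that of $S_3$ vanishes if $|S_3|\ge2$. After groups of size at least two with zero coefficient are discarded, Lemma 1 shows that $Q_\lambda$ is a loss tree. It is a rival of $P$.

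Let $\nu_u$ attain $J(p,q)$. Using the lift of $\nu_{\min(u,\lambda)}$ and monotonicity along the curve, we get $J(P,Q_\lambda)\le J(p,q)$. Lemma 2 now yields the first identity. Likewise $D(P\|Q_\lambda)\le D(p\|q)$. The choice $q=p^*$ is admissible by Proposition 1(iii), and yields the second identity. The same proposition gives $I(P)>0$.

Finally, a point mass is not resolved, so $G$ vanishes on it. Taking the point mass at the likeliest outcome of $P_t$ gives $bJ_t\le\log8$. ∎

**Proof of Theorem 3:** (i) Condition on one block, and suppose that its candidate has a false group. Theorem 1 supplies a triplet, which does not depend on the other blocks. Acceptance requires its empirical law to be at divergence more than $\rho$ from its true law. By (8) with $s=(K-1)h$, this has probability at most $K^7e^{-\tilde n\rho}$. So the probability that some candidate with a false group is accepted is at most

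$$K^8e^{-\tilde n\rho}\le\delta/4. \tag{12}$$

(ii) Nodes and sibling sets below refer to the true topology $\mathcal T$. Note that $r\le\rho$.

*Step 1: good blocks.* Consider the following triples of random variables:

- $(Y_{S_1},Y_{S_2},X_u)$, where $S_1,S_2$ are disjoint unions of at most $d$ sibling sets in all, and $u$ is the nearest common ancestor of $S_1\cup S_2$;
- $(Y_{S_1},Y_{S_2},X_{f(k)})$, where $(S_1,S_2)$ is a split of $k\in W$;
- $(Y_{S_1},Y_{S_2},Y_{S_3})$, where $S_1,S_2,S_3$ are disjoint sibling sets.

There are fewer than $x=m2^d$ sibling sets, hence at most $(2x)^d+x+x^3\le M$ triples. Call a block *good* if, for every such triple, its empirical law $\widehat\nu$ and true law $p$ satisfy $D(\widehat\nu\|p)\le r$. By (8), a block is bad with probability at most $MK^7e^{-(1-1/K)hr}$.

Condition (6) persists if the third variable of a triplet at $k$ is replaced by $X_{f(k)}$, or by $Y_S$ for a union $S\supseteq S_3$ of groups of siblings of $k$. Indeed, the original law is recovered from the new one by resetting $x_3$ to $0$ with a fixed probability. This operation does not increase $D$, and by Proposition 1(iv) it does not increase $G$.

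Fix a good block, and let $h_v$ count its probes that reach $v$. Two facts follow.

(A) For a triple of the first kind, suppose that no child of $u$ has a group meeting both $S_1$ and $S_2$. Then $\widehat h(S_1,S_2)\ge h_u$. To see this, note that $Y_{S_1},Y_{S_2}$ are independent given $X_u=1$. Resetting $x_3$ with a small probability puts the triple's law in $\mathcal N$, so that law is in the closure of $\mathcal N$. Proposition 1(i) gives $G(\nu^{(h_u)})\le r\le\rho$.

(B) For every split of $k\in W$, $\widehat h(S_1,S_2)<h_{f(k)}$. This holds because the extended condition (6) gives $G(\nu^{(h_{f(k)})})>\rho$, and $G(\nu^{(j)})$ is nondecreasing in $j$.

*Step 2: grouping in a good block.* Call a node $v\ne0$ *unfinished* if $R(v)$ is not contained in one current part. We show by induction that each merge joins sibling sets of an unfinished node with no unfinished descendant. In particular, all parts remain sibling sets.

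A sibling set that meets $R(v)$ either contains it or is contained in it. So if $v$ is unfinished and has no unfinished descendant, then $R(v)$ consists of between $2$ and $d$ parts, each a sibling set of $v$. If also $v\in W$, then (B) shows that this family has score less than $h_{f(v)}$.

Let $u$ be the nearest common ancestor of the union of the selected family. It is unfinished. Each selected part either lies within the group of one child of $u$ or is a sibling set of $u$. Choose a child of $u$ whose group meets a selected part, and separate the selected parts that meet this group from the rest. Both subfamilies are nonempty, and no child's group meets both. By (A), the selected family has score at least $h_u$.

If $u$ had an unfinished descendant, a lowest one $v$ would supply a family of score less than $h_{f(v)}\le h_u$. This contradicts the selection and completes the induction. A node $v$ can therefore become finished only through a merge that produces exactly $R(v)$. Hence $\widetilde{\mathcal T}\supseteq\mathcal T$.

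*Step 3: pruning in a good block.* At a true group $R(k)$, the chosen triplet of $\widetilde{\mathcal T}$ consists of a split of $k$ and a union of groups of siblings of $k$. By the extended condition (6), the link is kept. At a false group, the triplet consists of three disjoint sibling sets of one node. Its law is in $\mathcal N$, with $\theta_{12}=0$, so its statistic is at most $r\le\rho$ and the link is contracted. Thus the candidate of a good block is $\mathcal T$.

*Step 4: probabilities.* The blocks are independent, so all are bad with probability at most $(MK^7)^Ke^{-\tilde nr}\le\eta/4$. By (6) and (8), the probability that $\mathcal T$ would fail certification on at least one of the $K$ complementary samples is at most $MK^8e^{-\tilde nr}\le\eta/4$. Outside these two events and the event in (12), $\mathcal T$ is accepted and every accepted candidate is contained in $\mathcal T$. The output is then $\mathcal T$, and the three probabilities sum to less than $\eta$.

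Lastly, if $\tilde nJ(P)>1+K\Lambda/b$, then $r<bJ(P)$ and $\rho<aJ(P)$. By (5), this implies (6). ∎

The lower bound in Theorem 4 needs a testing bound that is uniform over the two laws, whose likelihood ratio may be arbitrarily large.

*Lemma 3:* Let $P\ne Q$ be positive laws on a finite set, with $j=J(P,Q)\le3/b$. Suppose that an event $E$, determined by $n$ samples and independent randomization, satisfies $P(E^c)\le e^{-b}$ and $Q(E)\le e^{-a}$. Then $nj\ge1-Cb^{-1/4}$ for an absolute constant $C$.

**Proof:** We may assume that $b\ge576$ and $nj\le1$. Let $\nu$ be the positive law attaining $j$. For each pair $(\mu,c)\in\{(P,b),(Q,a)\}$ put $\xi_\mu=\log(\nu/\mu)$. With $\ell(x)=e^{-x}-1+x\ge0$,

$$\mathsf E_\nu\xi_\mu=\mathsf E_\nu\ell(\xi_\mu)=D(\nu\|\mu)\le cj.$$

We use the elementary bounds $\ell(x)\ge x^2/2$ for $x\le0$ and $\ell(x)\ge x^2/(2+x)$ for $x\ge0$.

Let $\mathcal B$ be the set on which $\xi_\mu>c/\sqrt b$ for at least one of the two pairs. Since $\ell(x)\ge x/2$ for $x\ge2$, Markov's inequality gives

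$$w:=\nu(\mathcal B)\le4j\sqrt b\le12/\sqrt b\le1/2.$$

Let $\nu'$ be $\nu$ conditioned on $\mathcal B^c$. On that set, $\log(\nu'/\mu)=\xi_\mu-\log(1-w)$. Cauchy–Schwarz applied to the negative part of $\xi_\mu$ gives $\mathsf E_\nu[\xi_\mu;\mathcal B]\ge-\sqrt{2wcj}$. Since $c\ge b$, we obtain, for an absolute constant $C_1$,

$$\mathsf E_{\nu'}\log(\nu'/\mu)\le\frac{cj+\sqrt{2wcj}}{1-w}+2w\le cj(1+C_1b^{-1/4}),$$

$$\operatorname{Var}_{\nu'}\log(\nu'/\mu)\le2\,\mathsf E_\nu[\xi_\mu^2;\mathcal B^c]\le2(2+c/\sqrt b)\,cj\le4c^2j/\sqrt b.$$

Put $\Delta=1-nj-(C_1+4)b^{-1/4}$. Draw $n$ samples from $\nu'$. By Chebyshev's inequality, with probability at least $1/2$ the log-likelihood ratio of $\nu'$ to $\mu$ is at most $c(1-\Delta)$ for both pairs. Divide this event according to whether $E$ occurs, and change measure to $Q$ on $E$ and to $P$ on $E^c$. The result is

$$1/2\le e^{-a\Delta}+e^{-b\Delta}.$$

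Hence $\Delta\le(\log4)/b$, which proves the lemma. ∎

**Proof of Theorem 4:** (i) Let $E$ be the event that the classifier returns the topology of $P$. Soundness gives $Q(E)\le\delta$ for every rival $Q$. By Theorem 2 there are rivals with $J(P,Q)$ arbitrarily close to $J(P)$, and $J(P)\le(\log8)/b<3/b$. Apply Lemma 3.

(ii) By Theorem 3, it suffices that

$$n>K+\frac{(1-1/K)^{-2}(1+K\Lambda/b)}{J(P)}.$$

For the stated $K$ we have $\Lambda=O(L)$, so $K\Lambda/b=O(\sqrt{L/b}+L/b)$. Also $(1-1/K)^{-2}\le\min\{4,\,1+6\sqrt{L/b}\}$, and $KJ(P)\le3K/b=O(\sqrt{L/b})$. All implied constants are absolute, and the claim follows. ∎

**Proof of Theorem 5:** The first assertion of (i) follows from $\sum_n\delta_n\le\delta$.

Apply Theorem 3(ii) at time $n$ with $\eta_n=1/(n(n+1))$. The resulting $r_n$ does not depend on $\delta$ and tends to zero. Moreover $\rho_n=r_n+a/\tilde n$, $\tilde n/n\to1$, and eventually $d_n=m$.

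Fix $\epsilon\in(0,1)$. By continuity of $G$, there is an $n_1$, independent of $\delta$, such that the hypotheses of Theorem 3(ii) hold for all

$$n\ge n_2:=\max\{n_1,\lceil(1+\epsilon)a/I(P)\rceil\}.$$

For the star, (6) is vacuous and we take $n_2=n_1$. From time $n_2$ on, the output is wrong with probability at most $\eta_n$. The Borel–Cantelli lemma completes (i), and summing tail probabilities gives $\mathsf E\sigma\le n_2+1$. This is the upper bound in (7).

For the lower bound, fix a rival $Q$ and let $n=\lfloor(1-\epsilon)a/D(P\|Q)\rfloor$. Let $Z_n$ be the log-likelihood ratio of $P$ to $Q$ for the first $n$ probes. Any event $E$ determined by time $n$ with $Q(E)\le\delta$ satisfies

$$P(E)\le e^{(1-\epsilon/2)a}\delta+P[Z_n>(1-\epsilon/2)a]\longrightarrow0 \tag{13}$$

as $\delta\to0$, by the law of large numbers. Take $E=\{\sigma\le n\}$. Then let $\epsilon\to0$ and optimize over $Q$ using Theorem 2.

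(iii) A binary output without false groups is the true topology. On a binary tree the rule stops no later than $\sigma$. These facts give the error bound and the upper bound on the duration.

By Step 1 of the proof of Theorem 1, each rival has a binary refinement that still lacks a group of $P$. Giving the new links loss rates that tend to zero shows that binary rivals also approach the infimum $I(P)$. For such a rival and any competing rule, apply (13) to the event that the rule stops by time $n$ with the topology of $P$. Adding the error probability $\delta$, we see that under $P$ the rule stops by time $n$ with probability $o(1)$. The lower bound follows. ∎

**Proof of Theorem 6:** Fix a triplet $t$ at $k$ and let $p=P_t$. Directly from the model,

$$p_{001}=\bar\alpha_k+O(\lambda^2),\qquad 1-p_{111}=O(\lambda),\qquad p_{110}=\Theta(\lambda),$$

and $p_x=O(\lambda^{z_1+z_2+z_3})$ whenever $y=1$.

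Setting $\alpha_k=1$ gives a law $\nu\in\mathcal N$ with $p\ge\alpha_k\nu$. Hence $bJ_t\le-\log\alpha_k\sim\bar\alpha_k$.

For the converse we use, for any event $E$, the consequence of the log-sum inequality

$$D(\nu\|q)\ge\nu(E)\log\frac{\nu(E)}{q(E)}-\nu(E)+q(E). \tag{14}$$

Fix $\epsilon>0$ and suppose that $D(\nu\|p)\le(1-\epsilon)\bar\alpha_k$. By (9) we may assume $\nu=\nu^\flat$. For small $\lambda$, (14) gives $\nu_{001}\ge c\lambda$ for a constant $c>0$, and $1-\nu_{111}=O(\lambda)$. By (2), every $q\in\mathcal N$ has either $1-q_{111}\ge\lambda^{2/3}$ or $q_{001}\le2\lambda^{4/3}$. In both cases (14) gives $D(\nu\|q)/\lambda\to\infty$, uniformly in $\nu$ and $q$. Thus $(b/a)G(\nu)>\bar\alpha_k$ for small $\lambda$, and $bJ_t\sim\bar\alpha_k$.

For $G(p)=D(p\|p^*)$, the proof of Proposition 1 gives $g<A^*<B=P[X_{f(k)}=1]<1$. Now $1-g_i=O(\lambda)$, while $g-g_i\ge p_{001}$ for $i=1,2$ and $g-g_3\ge p_{110}$. Hence $1-g_i/A^*=\Theta(\lambda)$. It follows that $p^*_x=\Theta(\lambda^{z_1+z_2+z_3})$ for $x\ne000$, and $p^*_{111}=1-O(\lambda)$.

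In $D(p\|p^*)$, the outcomes with $y=1$ therefore contribute $O(\lambda)$. The outcome $000$ contributes nothing, and $001$ contributes $\bar\alpha_k\log(1/\lambda)+O(\lambda)$. Minimizing over the finitely many triplets proves both assertions. ∎
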